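# Subgroup Fairness Without Coin Flips: A Ham Sandwich Theorem for Exponentially Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup fairness, introduced by Kearns, Neel, Roth and Wu, asks a classifier to treat each of a huge family of groups roughly as it treats the whole population. Their algorithms meet this demand by randomizing over simple classifiers such as halfspaces. The only deterministic classifiers that their theory guarantees to be fair are the constants. We ask when a single nontrivial halfspace must be fair.

We answer this question for every class of groups, up to absolute constants. The number of features needed to guarantee a $\gamma$-fair halfspace that accepts half the population is the fat-shattering dimension, at scale $\Theta(\gamma)$, of the Auditor's set of mixed strategies. As a consequence, every bound in combinatorial discrepancy theory yields a ham sandwich theorem: one hyperplane in $\mathbb R^k$ bisects all the groups to within $O(\mathrm{disc}(k)/k)$ of the total mass. For groups defined by halfspaces over a fixed number $d$ of protected attributes, the optimal guarantee is $\Theta(k^{-1/2-1/(2d)})$. We also turn any fair mixture into a deterministic weighted vote with nearly the same accuracy and fairness, and prove lower bounds on the cost of doing so. For classes of VC dimension $d$, a polynomial-time algorithm achieves $O(\sqrt{d/k})$ without examining the groups.

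## 1 Introduction

A classifier can look fair to each of a few large groups while mistreating their intersections. To prevent this *fairness gerrymandering*, Kearns, Neel, Roth and Wu [KNRW18] require approximate parity on every group in a rich class $\mathcal G$, weighting each disparity by the mass of the group. They find the most accurate such classifier by solving a zero-sum game between a Learner and an Auditor. In their experiments the Learner plays halfspaces over 122 features, and the Auditor plays halfspaces over 18 protected attributes.

The solution of this game is a mixed strategy, so an individual's outcome depends on a lottery. In lending or sentencing, that may be unacceptable. But it is not clear that the Learner has any fair pure strategy besides accepting everyone or rejecting everyone.

**Example 1.1.** Suppose the protected attribute is age, uniform on an interval, and the groups are defined by age thresholds. If age is also the Learner's only feature, then a halfspace accepting half the population is itself a group, and is maximally unfair. Now give the Learner any $k$ features with a joint density. Divide the population into $k$ age bands of equal mass. By the ham sandwich theorem, one hyperplane bisects all the bands. The resulting classifier has unfairness $O(1/k)$, however the features depend on age.

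This argument spends one dimension per bisected set. With halfspace groups over $d$ attributes, bisecting a $\gamma$-net of the groups takes about $(1/\gamma)^d$ features. There is no general version of the ham sandwich theorem for more measures than dimensions, even an approximate one: a hyperplane cannot meet $k+1$ small balls in general position in $\mathbb R^k$.

The definition of [KNRW18] has two properties that get around this obstacle. All the groups are subsets of one population, and errors are measured against the mass of that population. So we ask: *how many features does the Learner need to beat a given Auditor with a pure strategy?*

### 1.1 Our Results

Call a classifier *balanced* if it accepts half the population. Let $\Gamma(k)$ be the unfairness of the fairest balanced halfspace over $k$ features, in the worst case over distributions that give no mass to hyperplanes. We obtain:

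- A characterization of $\Gamma(k)$ for every class $\mathcal G$, with absolute constants and no logarithmic losses.
- A transfer of all combinatorial discrepancy bounds to bisection by a single hyperplane.
- A conversion of fair mixtures into deterministic classifiers that nearly preserves accuracy, with matching lower bounds for halfspace groups.
- A polynomial-time algorithm for VC classes that needs no auditing oracle.

The characterization, proved in Section 3, is
$$\tfrac14\rho(2k)\ \le\ \Gamma(k)\ \le\ C\rho(k/C).$$
Here $\rho(m)$ is the largest margin with which signed mixtures of groups shatter some $m$ individuals. The lower bound comes from a population made of $2k$ tight clusters. The upper bound says that no population is much worse than that. It has the following consequences, where $\mathrm{disc}(k)$ is the worst discrepancy of $\mathcal G$ on at most $k$ points.

| Class of groups | $\Gamma(k)$ | Tightness |
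|---|---|---|
| Arbitrary | $O(\mathrm{disc}(k)/k)$ | |
| Halfspaces in $\mathbb R^d$, fixed $d\ge2$ | $\Theta(k^{-1/2-1/(2d)})$ | all $k$ |
| VC dimension $d\ge1$ | $O(\sqrt{d/k})$ | some class, if $\log(2k)\lesssim d\le k$ |
| $N\ge k$ groups | $O(\sqrt{\log(2N/k)/k})$ | some class, if $k\lesssim N\le 2^k$ |
| Each individual in at most $\Delta$ groups | $O(\sqrt\Delta/k)$ | |

In particular, $O(d/\gamma^2)$ features suffice where the argument of Example 1.1 needs exponentially many.

A balanced fair halfspace need not be accurate. In Section 4 we use such halfspaces in place of random bits. Adding $J$ of them to any mixture of halfspaces gives a deterministic weighted vote whose error and unfairness are within $O(2^{-J}+\rho(k/C))$ of the mixture's. For halfspace groups, we show that the optimal loss with $L\gtrsim\log(2k)$ additional halfspaces is $\Theta((kL)^{-1/2-1/(2d)})$.

The theorem also limits what an audit can establish. For *every* density on $d$ protected attributes, some balanced quadratic threshold function of those attributes alone is $O(d^{-1/2})$-fair to all halfspace groups.

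Our sharp upper bounds are nonconstructive. The algorithm of Section 5 attains $O(\sqrt{d/k})$, and we leave open whether the finer rates can be reached in polynomial time.

### 1.2 Further Related Work

Reductions for fair classification typically output mixtures [ABDLW18, KNRW18]. The closest work in motivation is that of Cotter, Gupta and Narasimhan [CGN19], who replace the randomness with a hash of the input. Their decision rule contains a hash function, whereas we ask what the Learner's own class can do. Němeček et al. [NKKPM26] train single linear classifiers under subgroup constraints by mixed-integer optimization. Our results say when such constraints are guaranteed to admit a balanced linear solution.

Extensions of the ham sandwich theorem to more measures usually enlarge the cut, to a polynomial surface [ST42] or to several hyperplanes [HK18]. We keep one hyperplane and determine the error. Soberón [So17] relates ham sandwich theorems to electoral gerrymandering. We are not aware of earlier bounds that relate bisection by one hyperplane to combinatorial discrepancy.

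Our proof is closest to work on entropy and shattering. We use the entropy bound of Mendelson and Vershynin [MV03], which has a logarithmic factor that is necessary in general. Rudelson and Vershynin [RV06] remove this factor under a regularity assumption, by working across scales. Inequality (1) below is a volume analogue of their cell-counting bounds. Our new step shows that every symmetric convex class becomes regular once a few coordinates are set to zero.

Passing from entropy to a low-dimensional continuous map through the Johnson–Lindenstrauss and Kirszbraun theorems is an idea of Cohen, DeVore, Petrova and Wojtaszczyk [CDPW20]. For particular classes, Gelfand width estimates for convex hulls [CP88, CKP99] could play the role of our Lemma 3.4, but they do not give a characterization for every class. Chornomaz, Moran and Waknine [CMW25] study a different topological dimension of concept classes.

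## 2 Model and Preliminaries

As in [KNRW18], an individual $(X,y)\sim\mathcal P$ has attributes $X=(x,x')$ and a label $y\in\{0,1\}$, where $x\in\mathcal X$ is protected. The class $\mathcal G$ consists of measurable indicators $g:\mathcal X\to\{0,1\}$. We include the constant $1$ in $\mathcal G$, which adds no fairness constraint.

We identify a randomized classifier with its acceptance probability $D(X)\in[0,1]$. Its error is $\mathrm{err}(D)=\mathbb E|D-y|$. Write $\mathrm{SP}(D)=\mathbb E[D]$ and $\mathrm{FP}(D)=\mathbb E[D\mid y=0]$. For integrable $f$, let
$$\|f\|_{\mathcal G}=\sup_{g\in\mathcal G}\big|\mathbb E[f\,g(x)]\big|.$$

**Definition 2.1 (Unfairness).** The statistical parity and false positive unfairness of $D$ are
$$\mathrm{unf}_{SP}(D)=\|D-\mathrm{SP}(D)\|_{\mathcal G},\qquad \mathrm{unf}_{FP}(D)=\|(D-\mathrm{FP}(D))\mathbf 1[y=0]\|_{\mathcal G}.$$

These equal the suprema of the products $\alpha\beta$ of group mass and disparity in [KNRW18]. So $D$ is $\gamma$-fair in their sense exactly when its unfairness is at most $\gamma$.

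The Learner sees features $z=z(X)\in\mathbb R^k$, which may involve the protected attributes. A *halfspace* is a classifier $h_w=\mathbf 1[\langle w,(z,1)\rangle>0]$, with $w$ in the unit sphere $\mathbb S^k\subset\mathbb R^{k+1}$. An instance $(\mathcal P,z)$ is *nondegenerate* if $z$ lies in each affine hyperplane with probability zero. We define
$$\Gamma(k)=\sup_{\text{nondegenerate }(\mathcal P,z)}\ \ \inf_{w:\ \mathrm{SP}(h_w)=1/2}\mathrm{unf}_{SP}(h_w).$$

**Remark 2.2.** The rate $1/2$ is the only nontrivial rate that can be guaranteed, even for one group. Let $x$ be a uniform bit, with $z\sim N(0,I)$ if $x=0$ and $z\sim N(0,\sigma^2I)$ if $x=1$. Let $\sigma\to0$. A halfspace whose boundary is within $\sqrt\sigma$ of the origin accepts $1/2+o(1)$ of the first group. Any other halfspace accepts $o(1)$ or $1-o(1)$ of the second. So a halfspace of rate $p$ has unfairness at least $\frac12\mathrm{dist}(p,\{0,\frac12,1\})-o(1)$, for every $k$.

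### 2.1 Shattering and Discrepancy

A class $K$ of real functions *$t$-shatters* a finite set $S$ if there are levels $r\in\mathbb R^S$ with the following property: for each $\epsilon\in\{\pm1\}^S$, some $\phi\in K$ satisfies $\epsilon_x(\phi(x)-r_x)\ge t$ for all $x\in S$. The largest size of such a set is $\mathrm{fat}_t(K)$. We write $K_S$ for the restriction of $K$ to $S$.

If $K_S$ is compact, convex and symmetric, then $S$ is $t$-shattered if and only if $K_S\supseteq[-t,t]^S$. To see the forward direction, fix $a\in\mathbb R^S$ and take half the difference of the functions realizing the signs of $a$ and of $-a$. Its inner product with $a$ is at least $t\|a\|_1$, so the inclusion follows by separation. The converse is immediate.

**Definition 2.3 (Auditor's Margin).** For an integer $m\ge1$, let
$$\rho(m)=\max_{x_1,\dots,x_m\in\mathcal X}\ \min_{\|a\|_1=1}\ \max_{g\in\mathcal G}\Big|\sum_i a_ig(x_i)\Big|.$$
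For real $m>0$, set $\rho(m)=\rho(\lceil m\rceil)$.

The function $\rho$ is nonincreasing, and $\rho(1)=1$. For $t>0$, we have $\rho(m)\ge t$ exactly when $\mathrm{conv}(\mathcal G\cup-\mathcal G)$ $t$-shatters some $m$ points. Up to scaling, this convex hull is the Auditor's set of mixed strategies in [KNRW18].

Let $\mathrm{disc}(k)$ be the maximum, over sequences $(x_i)$ of at most $k$ points, of $\min_{\chi_i\in\{\pm1\}}\max_g|\sum_i\chi_ig(x_i)|$. Taking $a=\chi/m$ shows that $\rho(m)\le\mathrm{disc}(m)/m$ for integers $m$.

### 2.2 Tools

**Theorem 2.4 ([MV03]).** There are absolute constants $c_1,C_1>0$ with the following property. For every class $A$ of functions bounded by $1$, probability measure $\mu$ and $\varepsilon\in(0,1)$, the class $A$ has an $\varepsilon$-net $\mathcal N$ in $L_2(\mu)$ with
$$\log|\mathcal N|\le C_1\,\mathrm{fat}_{c_1\varepsilon}(A)\log(2/\varepsilon).$$

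We also use three classical facts.

- *Borsuk–Ulam.* An odd continuous map $\mathbb S^n\to\mathbb R^q$ with $q\le n$ has a zero.
- *Johnson–Lindenstrauss.* A finite Euclidean set $\mathcal N$ admits a linear map into dimension $O(1+\log|\mathcal N|)$ that multiplies each of its distances by a factor in $[\frac12,1]$.
- *Kirszbraun.* A $1$-Lipschitz map from a subset of a Euclidean space to another Euclidean space has a $1$-Lipschitz extension to the whole space.

## 3 Fair Halfspaces and the Auditor's Margin

**Theorem 3.1.** There is an absolute constant $C$ such that for every $\mathcal G$ and every $k\ge1$,
$$\tfrac14\rho(2k)\le\Gamma(k)\le C\rho(k/C).$$
Moreover, every nondegenerate instance with $\Pr[y=0]>0$ has a halfspace $h$ with $\mathrm{FP}(h)=1/2$ and $\mathrm{unf}_{FP}(h)\le C\rho(k/C)$.

The upper bound uses only the topology of the class of halfspaces. An *antipodal family of dimension $n$* is a continuous map $w\mapsto\chi_w$ from $\mathbb S^n$ to $L_1(\mathcal P)$ such that $\chi_w\in\{\pm1\}$ and $\chi_{-w}=-\chi_w$ almost surely. On a nondegenerate instance, the functions $\chi_w=2h_w-1$ form such a family of dimension $k$, by dominated convergence.

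**Theorem 3.2 (Bisection).** Let $(\chi_w)$ be an antipodal family of dimension $n\ge1$. Let $b_1,b_2$ be functions of $(X,y)$ with values in $[-1,1]$. Then some $w$ satisfies
$$\mathbb E[\chi_wb_1]=0\qquad\text{and}\qquad\|\chi_wb_i\|_{\mathcal G}\le C\rho(n/C)\quad(i=1,2).$$

**Plan of the proof.** The ham sandwich theorem uses one linear equation per group. We show that $O(m)$ odd *nonlinear* equations enforce all the constraints to accuracy $O(\rho(m))$.

- **Step 1: Pinning.** We find at most $2m$ individuals such that the Auditor strategies vanishing on them shatter few points at large margins.
- **Step 2: Compression.** We add $O(m)$ odd equations that force such a strategy to be small in $L_1$.
- **Step 3: A continuous Auditor.** We let the Auditor respond to $\chi_w$ oddly and continuously. Its response to an unfair classifier is large in $L_1$, so it violates the equations. The Borsuk–Ulam theorem supplies a $w$ at which the equations hold.

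### 3.1 Pinning

In this subsection and the next, $\Omega$ is a finite set with a probability measure $\mu$ of full support. The set $K\subseteq[-1,1]^\Omega$ is nonempty, compact, convex and symmetric. We assume $\mathrm{fat}_t(K)<m$, for some $t>0$ and integer $m\ge1$.

**Lemma 3.3.** There is a set $S\subseteq\Omega$ with $|S|\le2m$ such that $K'=\{\phi\in K:\phi|_S=0\}$ satisfies
$$\mathrm{fat}_u(K')\le33\,mt/u\qquad\text{for all }u\ge t.$$

*Proof.* Let $\mathrm{vol}$ denote Lebesgue measure in the relevant coordinate space. In dimension zero, a nonempty set has volume $1$. Choose $S$ to maximize
$$\mathrm{vol}(K_S)\big/(8t)^{|S|},$$
and let $s=|S|$. Comparison with the empty set shows that $\mathrm{vol}(K_S)>0$.

*The set $S$ is small.* Write $A\ominus B=\{a:a+B\subseteq A\}$. Let $Q_T$ be the cube that is $[-t,t]$ in the coordinates of $T$ and zero in the others. For a compact convex set $A$ and a coordinate $i$,
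$$\mathrm{vol}(A)\le\mathrm{vol}(A\ominus Q_{\{i\}})+2t\,\mathrm{vol}(\pi_iA),$$
where $\pi_i$ deletes coordinate $i$. This holds because each chord of $A$ in direction $i$ loses length at most $2t$.

Start from $K_S$ and apply this inequality to every term, one coordinate at a time. Using $(A\ominus B)\ominus B'=A\ominus(B+B')$ and $\pi_i(A\ominus B)\subseteq\pi_iA\ominus\pi_iB$, we get
$$\mathrm{vol}(K_S)\le\sum_{T\subseteq S}(2t)^{s-|T|}\,\mathrm{vol}(K_T\ominus Q_T).\tag{1}$$
If $K_T\ominus Q_T$ is nonempty, then $T$ is $t$-shattered, so $|T|<m$. By the choice of $S$, we also have $\mathrm{vol}(K_T)\le(8t)^{|T|-s}\mathrm{vol}(K_S)$. Dividing (1) by $\mathrm{vol}(K_S)$ gives $1\le2^s4^{m-s}$. Hence $s\le2m$.

*The section shatters few points.* Suppose $K'$ $u$-shatters a set $T$ of size $j\ge1$. Then $j<m$ and $T\cap S=\emptyset$, and $K_{S\cup T}$ contains $\{0\}\times[-u,u]^T$.

We use an argument of Rogers and Shephard [RS58]. Let $\|\cdot\|$ be the norm with unit ball $K_S$. By convexity, the fiber of $K_{S\cup T}$ over $v\in K_S$ contains a translate of $(1-\|v\|)[-u,u]^T$. Therefore
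$$\mathrm{vol}(K_{S\cup T})\ge(2u)^j\int_{K_S}(1-\|v\|)^j\,dv=(2u)^j\binom{s+j}{j}^{-1}\mathrm{vol}(K_S).$$
By the choice of $S$, the left side is at most $(8t)^j\mathrm{vol}(K_S)$. Since $\binom{s+j}{j}\le(e(s+j)/j)^j$, it follows that
$$uj\le4et(s+j)\le12e\,mt\le33\,mt.\qquad\blacksquare$$

### 3.2 Compression

**Lemma 3.4.** For an absolute integer constant $C_0$, there is an odd continuous map $\Psi:K\to\mathbb R^{C_0m}$ such that $\Psi(\phi)=0$ implies $\mathbb E_\mu|\phi|\le C_0t$.

*Proof.* Take $S$ and $K'$ from Lemma 3.3. Let $R=2t/c_1$ and $R_j=16^jR$, and fix $J\ge0$ with $R_{J+1}>1$. Let $\theta_j(\phi)$ be the function $\phi/R_j$ clipped pointwise to $[-1,1]$. Define the odd continuous map
$$\Theta(\phi)=\big(4^j\theta_j(\phi)\big)_{j=0}^J$$
into the Euclidean space $E=L_2(\mu)^{J+1}$.

If $\theta_j(K')$ shatters a set with margin $u$ and levels $r$, then $K'$ shatters it with margin $R_ju$ and levels $R_jr$. Set $\varepsilon_j=8^{-j}/2$, so that $c_1\varepsilon_jR_j=2^jt$. Lemma 3.3 gives
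$$\mathrm{fat}_{c_1\varepsilon_j}(\theta_j(K'))\le33\,m\,2^{-j}.$$
Apply Theorem 2.4 to each $\theta_j(K')$ at accuracy $\varepsilon_j$, scale the $j$th net by $4^j$, and take the product. Since $\sum_j(4^j\varepsilon_j)^2\le1/3$, the product is a $1$-net of $\Theta(K')$. The logarithm of its size is at most
$$33C_1m\sum_{j\ge0}2^{-j}\log(4\cdot8^j)=O(m).$$
Add the negatives of its points to obtain a symmetric net $\mathcal N$.

Let $A:E\to\mathbb R^{O(m)}$ be a Johnson–Lindenstrauss map for $\mathcal N$. Let $\tilde A$ be a $1$-Lipschitz extension of $A|_{\mathcal N}$ to $E$. The map $B(v)=(\tilde A(v)-\tilde A(-v))/2$ is odd and $1$-Lipschitz, and it agrees with $A$ on $\mathcal N$. Define
$$\Psi(\phi)=\big(\phi|_S,\ B(\Theta(\phi))\big).$$
This map has $O(m)$ coordinates, which we pad with zeros if necessary.

Suppose $\Psi(\phi)=0$. Then $\phi\in K'$, so some $a\in\mathcal N$ lies within distance $1$ of $\Theta(\phi)$. Thus $\|Aa\|=\|B(a)\|\le1$. The distortion bound for the pair $a,-a$ gives $\|a\|\le2$, and so $\|\Theta(\phi)\|\le3$. Finally, $|\theta_j(\phi)|=1$ wherever $|\phi|\ge R_j$, and therefore
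$$\mathbb E_\mu|\phi|\le R+\sum_{j=0}^JR_{j+1}\,\mu(|\phi|\ge R_j)\le R+16R\,\|\Theta(\phi)\|^2\le145R.\qquad\blacksquare$$

### 3.3 A Continuous Auditor

**Lemma 3.5.** Let $(\chi_w)$ be an antipodal family of dimension $n$, let $|b|\le1$, and let $t>\rho(m)$ for an integer $m\ge1$. There is an odd continuous map $F:\mathbb S^n\to\mathbb R^{C_0m}$ such that $F(w)=0$ implies $\|\chi_wb\|_{\mathcal G}<2C_0t$.

*Proof.* Let $\gamma=C_0t$ and $W=\{w:\|\chi_wb\|_{\mathcal G}\ge2\gamma\}$. Since $\|\cdot\|_{\mathcal G}\le\|\cdot\|_{L_1}$, the set $W$ is compact. If it is empty, take $F=0$.

Otherwise, the open sets $\{w:|\mathbb E[\chi_wbg]|>\gamma\}$ for $g\in\mathcal G$ cover $W$. Choose groups $g_1,\dots,g_N$ that give a finite subcover. Put
$$e_i(w)=\mathbb E[\chi_wbg_i],\qquad\lambda_i(w)=\mathrm{sign}(e_i(w))\max\{|e_i(w)|-\gamma,\,0\}.$$
Then $\eta=\min_{w\in W}\|\lambda(w)\|_1$ is positive. Define the Auditor's response
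$$\phi_w=\frac{\sum_i\lambda_i(w)\,g_i}{\max\{\eta,\|\lambda(w)\|_1\}}.$$
It is odd and continuous in $w$, and lies in $K=\mathrm{conv}\{\pm g_1,\dots,\pm g_N\}$. For $w\in W$,
$$\mathbb E|\phi_w|\ge\mathbb E[\chi_wb\,\phi_w]=\frac{\sum_i|\lambda_i(w)|\,|e_i(w)|}{\|\lambda(w)\|_1}>\gamma.\tag{2}$$

The groups $g_1,\dots,g_N$ partition $\mathcal X$ into finitely many cells. Let $\Omega$ contain one point from each cell of positive probability, and let $\mu$ give that point the mass of its cell. Viewed as a class on $\Omega$, the set $K$ has $\mathrm{fat}_t(K)<m$, because $t>\rho(m)$. Take $\Psi$ from Lemma 3.4 and set $F(w)=\Psi(\phi_w)$. By (2), $F$ has no zero in $W$. $\blacksquare$

*Proof of Theorem 3.2.* Let $C=4C_0$ and $m=\lfloor(n-1)/(2C_0)\rfloor$. If $m=0$, then $\rho(n/C)=1$, and any zero of the odd function $\mathbb E[\chi_wb_1]$ suffices.

Otherwise $n\le2C_0(m+1)\le Cm$. Fix $t>\rho(m)$, and take the maps $F_1,F_2$ given by Lemma 3.5 for $b_1,b_2$. The odd continuous map
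$$w\mapsto\big(\mathbb E[\chi_wb_1],\,F_1(w),\,F_2(w)\big)$$
has $1+2C_0m\le n$ coordinates, so it has a zero $w_t$. Let $w$ be a limit point of $w_t$ as $t\downarrow\rho(m)$. Then $\mathbb E[\chi_wb_1]=0$ and $\|\chi_wb_i\|_{\mathcal G}\le2C_0\rho(m)\le C\rho(n/C)$. $\blacksquare$

*Proof of Theorem 3.1.* Apply Theorem 3.2 to halfspaces. With $b_1=1$, the resulting halfspace is balanced and has $\mathrm{unf}_{SP}(h_w)=\frac12\|\chi_w\|_{\mathcal G}$. Taking $b_1=\mathbf 1[y=0]$ gives the false positive statement.

For the lower bound, take finitely many small balls $B_i$ centered at the points $(i,i^2,\dots,i^k)$. Any $k+1$ centers are affinely independent. So for a sufficiently small radius, no hyperplane meets more than $k$ of the balls.

Let $x_1,\dots,x_{2k}$ attain $\rho(2k)$. Draw $i$ uniformly from $[2k]$, set $x=x_i$, and draw $z=x'$ uniformly from $B_i$. Any halfspace $h$ is constant on at least $k$ of these balls. If $h$ has rate $p$, the numbers $a_i=\mathbb E[h\mid i]-p$ therefore satisfy $\|a\|_1\ge k\min\{p,1-p\}$. Hence
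$$\mathrm{unf}_{SP}(h)=\frac1{2k}\max_g\Big|\sum_ia_ig(x_i)\Big|\ge\frac{\min\{p,1-p\}}2\,\rho(2k).\tag{3}$$
Setting $p=1/2$ finishes the proof. $\blacksquare$

### 3.4 From Discrepancy to Bisection

Since $\rho(k/C)\le C\,\mathrm{disc}(k)/k$, Theorem 3.1 gives $\Gamma(k)\le C^2\,\mathrm{disc}(k)/k$. The remaining rows of the table in Section 1.1 are derived in Appendix A. There is also a purely combinatorial form, which applies to finite datasets. We say that points of $\mathbb R^k$ are in *general position* if every subset of at most $k+1$ of them is affinely independent.

**Corollary 3.6.** Let $z_1,\dots,z_n\in\mathbb R^k$ be in general position, with $n\ge k$, and let $x_1,\dots,x_n\in\mathcal X$ be arbitrary. Some hyperplane splits the points into a coloring $\chi\in\{\pm1\}^n$ with
$$\max_g\Big|\sum_i\chi_ig(x_i)\Big|=O\Big(\frac nk\,\mathrm{disc}(k)\Big).$$

The proof is in Appendix B. Arbitrary colorings attain this bound by coloring blocks of $k$ points separately. The corollary says that one hyperplane does as well.

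Our last consequence concerns a Learner who wants to evade the audit.

**Corollary 3.7.** Let $x\in\mathbb R^d$ have any density, and let $\mathcal G$ be the class of halfspaces. There is a balanced quadratic threshold function $h$ of $x$ with $\mathrm{unf}_{SP}(h)=O(d^{-1/2})$.

*Proof.* Let $z$ list the $k=d(d+3)/2$ monomials of degree one or two. This instance is nondegenerate, since a nonzero polynomial vanishes only on a Lebesgue null set. The class $\mathcal G$ has VC dimension $d+1$, so $\Gamma(k)=O(\sqrt{d/k})$. $\blacksquare$

This classifier decides on the basis of protected attributes alone. On the group $\{x:h(x)=1\}$, its violation is $1/4$, the largest possible.

## 4 Derandomizing a Fair Mixture

We now bring in accuracy. Given a randomized classifier $D$, such as a solution to the Fair ERM problem of [KNRW18], we want a deterministic $\hat D$ that performs like it. The *loss* of $\hat D$ is the largest absolute difference between $D$ and $\hat D$ in the three quantities $\mathrm{err}$, $\mathrm{unf}_{SP}$ and $\mathrm{unf}_{FP}$.

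**Theorem 4.1.** Fix a nondegenerate instance and a randomized classifier $D$.

1. For every $J\ge1$, there are halfspaces $h_1,\dots,h_J$ such that
$$\hat D=\mathbf 1\Big[D+\sum_{j=1}^J2^{-j}h_j\ge1\Big]\tag{4}$$
has loss at most $4\big(2^{-J}+C\rho(k/C)\big)$.
2. For every $L\ge2$, some deterministic function of $D(X)$ and at most $L$ halfspaces has loss $O\big(2^{-L/2}+\mathrm{disc}(kL)/(kL)\big)$.

When $D$ is a mixture of halfspaces, (4) is a weighted vote of halfspaces. Some loss is unavoidable, however the halfspaces are combined.

**Theorem 4.2.** For all $\mathcal G$, $k$ and $L$, there is a nondegenerate instance with the following two properties.

- A mixture of two halfspaces has error $1/4$ and $\mathrm{unf}_{FP}=0$.
- Every Boolean function of $L$ halfspaces with error at most $3/8$ has $\mathrm{unf}_{FP}\ge\rho(4kL)/128$.

Apply Theorem 4.2 with $L+2$ in place of $L$, and use the bounds of Appendix A. For halfspace groups in fixed dimension $d\ge2$, the optimal worst-case loss with $L$ additional halfspaces is then
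$$\Theta\big((kL)^{-1/2-1/(2d)}\big),$$
provided $L$ exceeds a sufficiently large constant times $\log(2k)$.

### 4.1 Rounding with Halfspaces

We round one binary digit at a time, as in [BS84, LSV86], and let a halfspace decide the direction of each rounding.

Let $\lfloor v\rfloor_j$ denote $v$ rounded down to a multiple of $2^{-j}$. For deterministic classifiers $h_1,\dots,h_J$ and $0\le j\le J$, put
$$D_j=\Big\lfloor D+\sum_{i>j}2^{-i}h_i\Big\rfloor_j.$$
Let $\beta_j\in\{0,1\}$ be the parity of $2^jD_j$. It depends only on $D$ and $h_{j+1},\dots,h_J$.

**Lemma 4.3.** Suppose $\|(2h_j-1)\beta_j\mathbf 1[y=\ell]\|_{\mathcal G}\le\varepsilon_j$ for all $j\in[J]$ and $\ell\in\{0,1\}$. Then (4) has loss at most $4\eta$, where $\eta=2^{-J}+\sum_j2^{-j}\varepsilon_j$.

*Proof.* We have $D_0=\hat D$ and $|D_J-D|\le2^{-J}$. Also,
$$D_{j-1}=\lfloor D_j+2^{-j}h_j\rfloor_{j-1}=D_j+2^{-j}\beta_j(2h_j-1).$$
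Summing over $j$ gives $\|(\hat D-D)\mathbf 1[y=\ell]\|_{\mathcal G}\le\eta$ for both values of $\ell$.

Since $1\in\mathcal G$, the error changes by at most $2\eta$. The signed false positive violation on $g$ is
$$\mathbb E\big[Dg\mathbf 1[y=0]\big]-\Pr[g=1\mid y=0]\;\mathbb E\big[D\mathbf 1[y=0]\big],$$
which changes by at most $2\eta$. The signed parity violation $\mathbb E[Dg]-\mathbb E[g]\,\mathbb E[D]$ changes by at most $4\eta$. $\blacksquare$

*Proof of Theorem 4.1.* For part 1, choose $h_J,\dots,h_1$ in that order. At each step apply Theorem 3.2 with the two weights $\beta_j\mathbf 1[y=\ell]$. Lemma 4.3 then gives the bound.

For part 2 we need larger antipodal families, built in the manner of Hobby and Rice [HR65]. Let $V$ be the first feature composed with its distribution function. By nondegeneracy, $V$ is uniform on $[0,1]$. Given a unit vector $w=(w_1,\dots,w_q)$ with blocks $w_i\in\mathbb R^{k+1}$, divide $[0,1]$ into consecutive intervals of lengths $\|w_i\|^2$. When $V$ lies in interval $i$, set $\chi_w=\mathrm{sign}\langle w_i,(z,1)\rangle$.

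This family is odd. For each $w$, almost every individual lies in the interior of an interval and off the corresponding hyperplane, so dominated convergence gives continuity. The dimension is $q(k+1)-1\ge kq$. Each member agrees almost surely with a function of $2q-1$ halfspaces.

Let $J=\lfloor L/2\rfloor$, and choose $h_j$ from the family with $q_j=\lceil(L/8)(2/3)^j\rceil$ blocks. This uses $\sum_j(2q_j-1)\le L/2+J\le L$ halfspaces. Theorem 3.2 gives
$$\varepsilon_j\le C\rho(kq_j/C)\le8C^2(3/2)^j\,\frac{\mathrm{disc}(kL)}{kL}.$$
Since $\sum_j(3/4)^j\le3$, Lemma 4.3 finishes the proof. $\blacksquare$

### 4.2 The Price of Determinism

*Proof of Theorem 4.2.* Let $n=2kL$, and let $x_1,\dots,x_{2n}$ attain $\rho(2n)$. Take balls $B_0,\dots,B_{n+1}$ as in the proof of Theorem 3.1, with radius below $1/2$. Draw $y\in\{0,1\}$ and $i\in[2n]$ independently and uniformly, and set $x=x_i$. Draw $z$ uniformly from

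- $B_{n+1}$, if $y=1$;
- $B_i$, if $y=0$ and $i\le n$;
- $B_0\cup B_{n+1}$, if $y=0$ and $i>n$.

One threshold on the first feature accepts only $B_{n+1}$, and another rejects only $B_0$. Their uniform mixture accepts all positives and has false positive rate $1/2$ at every index $i$. So it has error $1/4$ and $\mathrm{unf}_{FP}=0$.

Now let $f$ be a Boolean function of $L$ halfspaces with error at most $3/8$. Let $r_i$ be its false positive rate at index $i$, let $r=\mathrm{FP}(f)$, and let $a$ be its acceptance rate on $B_{n+1}$. Its error is $(r+1-a)/2$, so $r\le3/4$ and $a\ge1/4$. A quarter of the negatives lie in $B_{n+1}$, so $r\ge a/4\ge1/16$.

The $L$ hyperplanes meet at most $kL=n/2$ balls. Thus at least $n/2$ indices have $r_i\in\{0,1\}$, and each of them has $|r_i-r|\ge1/16$. It follows that
$$\mathrm{unf}_{FP}(f)=\frac1{4n}\max_g\Big|\sum_i(r_i-r)g(x_i)\Big|\ge\frac{\rho(2n)}{4n}\cdot\frac n{32}=\frac{\rho(4kL)}{128}.\qquad\blacksquare$$

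## 5 A Polynomial-Time Algorithm Without an Auditor

Auditing is intractable in the worst case even for simple classes [KNRW18]. Nevertheless, we can efficiently sample a halfspace that passes the audit, at the rate $O(\sqrt{d/k})$. In this section $\mathcal P$ is uniform on $n\ge k+1$ examples whose features are in general position.

Forster's theorem [Fo02] gives an invertible matrix $A$ for which the unit vectors $u_i=A(z_i,1)/\|A(z_i,1)\|$ have second moment matrix $I/(k+1)$. We need only the approximate form
$$\frac1n\sum_iu_iu_i^\top\preceq\frac2{k+1}I,\tag{5}$$
and such a matrix can be found in randomized polynomial time [DTK23].

> **Algorithm 1: BlindCut**
>
> **Input:** feature vectors $z_1,\dots,z_n$.
>
> 1. Compute $A$ satisfying (5).
> 2. Draw $w\sim N(0,I_{k+1})$.
>
> **Output:** the halfspace $h(z)=\mathbf 1[\langle w,A(z,1)\rangle>0]$.

**Theorem 5.1.** Fix a class $\mathcal G$ of VC dimension $d\ge1$ and a weight $b$ with $|b|\le1$. With probability at least $1-\delta$, the output satisfies
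$$\|(2h-1)b\|_{\mathcal G}=O\Big(\sqrt{(d+\log(1/\delta))/k}\Big).$$

*Proof.* We use the Gaussian form of the geometric Brascamp–Lieb inequality [Ba89]. For unit vectors $u_i$ and weights $c_i>0$ with $\sum_ic_iu_iu_i^\top=I$, and for nonnegative measurable $f_i$,
$$\mathbb E_w\prod_if_i(\langle w,u_i\rangle)^{c_i}\le\prod_i\big(\mathbb E_{\xi\sim N(0,1)}f_i(\xi)\big)^{c_i}.$$
The inequality also holds when the sum is at most $I$. To see this, append the eigenvectors of the difference, each with the function $f\equiv1$.

Let $\kappa=(k+1)/2$ and $\chi_i=2h(z_i)-1$. For $v\in\mathbb R^n$, take $c_i=\kappa/n$ and $f_i(\xi)=\exp(v_i\,\mathrm{sign}(\xi)/\kappa)$. By (5),
$$\mathbb E_w\exp\Big(\frac1n\sum_iv_i\chi_i\Big)\le\prod_i\cosh(v_i/\kappa)^{\kappa/n}\le\exp\Big(\frac{\|v\|_{L_2(\mathcal P)}^2}{2\kappa}\Big).$$
So the process $g\mapsto\mathbb E_{\mathcal P}[\chi bg]$ on $\mathcal G\cup\{0\}$ has subgaussian increments in the metric $\|g-g'\|_{L_2(\mathcal P)}/\sqrt\kappa$. The class has $\varepsilon$-nets of size $(2/\varepsilon)^{O(d)}$ in $L_2(\mathcal P)$. The tail form of Dudley's inequality [Ve18, Chapter 8] now gives the claim. $\blacksquare$

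Taking $b=1$ and $b=\mathbf 1[y=0]$ shows that $|\mathrm{SP}(h)-1/2|$, $\mathrm{unf}_{SP}(h)$ and $\mathrm{unf}_{FP}(h)$ all obey the same bound. Inequality (3) applies equally to finite datasets placed in the balls. By Appendix A, the rate is therefore optimal for nearly balanced halfspaces and general VC classes when $\log(2k)\lesssim d\le k$.

The algorithm also makes the rounding (4) efficient. Draw $h_J,\dots,h_1$ independently, with $J=\lceil\log_2(2k)\rceil$. Since $\beta_j$ is independent of $h_j$, Theorem 5.1 applies to each weight $\beta_j\mathbf 1[y=\ell]$, with failure probability $\delta2^{-j-1}$. Lemma 4.3 then gives the following.

**Corollary 5.2.** Any explicitly given mixture of halfspaces can be converted in randomized polynomial time into a deterministic weighted vote. With probability at least $1-\delta$, the loss is $O(\sqrt{(d+\log(1/\delta))/k})$.

In particular, the oracle-efficient learner of [KNRW18] can output a deterministic classifier at this cost, with no further oracle calls.

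## A Bounds for Specific Classes

By Theorem 3.1, it suffices to bound $\rho$.

**Upper bounds.** Three of the rows follow from known bounds on $\mathrm{disc}(k)$:

- $O_d(k^{1/2-1/(2d)})$ for halfspaces in $\mathbb R^d$ with $d\ge2$ [Ma95];
- $O(\sqrt{dk})$ for VC dimension $d$, by a random coloring [Ve18, Chapter 8];
- $O(\sqrt{k\log(2N/k)})$ for $N\ge k$ groups [Sp85].

For the last row we use Spencer's partial coloring theorem [Sp85]. Any $m$ vectors $v_i$ of Euclidean norm at most $1$ admit $\chi\in\{-1,0,1\}^m$ with $\|\chi\|_1=\Omega(m)$ and $\|\sum_i\chi_iv_i\|_\infty=O(1)$. Apply this to the group membership vectors divided by $\sqrt\Delta$. Taking $a=\chi/\|\chi\|_1$ gives $\rho(m)=O(\sqrt\Delta/m)$.

**Lower bounds for finite and VC classes.** By [LPRT05], there are absolute constants $c_2,C_2>0$ such that for $C_2m\le N\le2^m$, some $N$ vectors in $\{\pm1\}^m$ have a symmetric convex hull containing
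$$c_2\sqrt{\log(N/m)/m}\;[-1,1]^m.$$
Write each vector as $2g-1$ for an indicator $g$. These indicators, together with the constant $1$, form a class with $\rho(m)\ge(c_2/3)\sqrt{\log(N/m)/m}$. Take $m=2k$. For the VC row, take $N=2^d-1$, so that the class has VC dimension at most $d$.

**Lower bound for halfspaces.** This is a weighted form of Alexander's discrepancy bound [Al90]. We include a proof by the standard Fourier method.

Take the $q^d$ points $x_j$ of the grid $\{0,1/q,\dots,(q-1)/q\}^d$. Given weights $a_j$, let
$$M=\max_g\Big|\sum_ja_jg(x_j)\Big|,\qquad\hat a(\xi)=\sum_ja_je^{-\mathrm i\langle\xi,x_j\rangle}.$$
For a unit vector $\theta$, define $F_\theta(s)=\sum_{j:\langle\theta,x_j\rangle\le s}a_j$ when $|s|\le\sqrt d$, and $F_\theta(s)=0$ otherwise. Then $|F_\theta|\le M$, and integration by parts gives
$$\hat a(r\theta)=e^{-\mathrm ir\sqrt d}\sum_ja_j+\mathrm ir\,\hat F_\theta(r).$$
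Hence $|\hat a(r\theta)|^2\le2M^2+2r^2|\hat F_\theta(r)|^2$. By Plancherel's theorem, $\int|\hat F_\theta|^2\le4\pi\sqrt d\,M^2$. Integrating in polar coordinates,
$$\int_{\|\xi\|\le\pi\sqrt d\,q}|\hat a(\xi)|^2\,d\xi=O_d(q^{d+1}M^2).$$
This ball contains the cube $[-\pi q,\pi q]^d$. By orthogonality, the integral over that cube equals $(2\pi q)^d\|a\|_2^2$, which is at least $(2\pi)^d\|a\|_1^2$. Therefore $\rho(q^d)=\Omega_d(q^{-(d+1)/2})$. By monotonicity, $\rho(m)=\Omega_d(m^{-1/2-1/(2d)})$ for all $m\ge1$.

## B Proof of Corollary 3.6

Replace each $z_i$ by the uniform distribution on the ball of radius $1/r$ around it. Theorem 3.2 gives a halfspace with parameter $w^{(r)}\in\mathbb S^k$. Let $a_i^{(r)}\in[-1,1]$ be its average sign on ball $i$. Pass to a subsequence along which $w^{(r)}\to w$ and $a^{(r)}\to a$. Then
$$\max_g\Big|\sum_ia_ig(x_i)\Big|\le Cn\,\rho(k/C)\le C^2\,\frac nk\,\mathrm{disc}(k).$$

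Let $I=\{i:\langle w,(z_i,1)\rangle=0\}$. For $i\notin I$, we have $a_i=\mathrm{sign}\langle w,(z_i,1)\rangle$, and we set $\chi_i=a_i$. By general position, $|I|\le k$, and the vectors $(z_i,1)$ for $i\in I$ are linearly independent.

Linear discrepancy is at most twice hereditary discrepancy [LSV86]. So the values $a_i$ for $i\in I$ can be rounded to signs $\chi_i$ while changing each group sum by at most $2\,\mathrm{disc}(k)$. Choose $v$ with $\langle v,(z_i,1)\rangle=\chi_i$ for all $i\in I$. For small $\varepsilon>0$, the parameter $w+\varepsilon v$ induces exactly the coloring $\chi$. Its discrepancy is at most $(C^2n/k+2)\,\mathrm{disc}(k)$. $\blacksquare$
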